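# From detailed balance to the Fokker–Planck equation: A short proof by Gaussian integration by parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berner, Richter, Sendera, Rector-Brooks and Malkin showed that the detailed balance constraint used to train diffusion samplers becomes Nelson's identity and the Fokker–Planck equation as the step size vanishes. Their proof expands the detailed balance discrepancy to second order in the noise and then averages. We give a shorter proof that averages first. The expected log-ratio of the two policies is essentially the quadratic risk of an estimator of a Gaussian mean, so Stein's identity evaluates it exactly at every step size. The same argument covers Brownian bridge policies and determines exactly when the Fokker–Planck conclusion holds at a single point. We also give a direct proof of the companion result for trajectory-level objectives.

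## 1 Introduction

A diffusion sampler draws from a density $p_{\rm target}=e^{-\mathcal E}/Z$ on $\mathbb R^d$ using only the energy $\mathcal E$. It is trained so that a generative process started at a prior is the time reversal of a noising process started at the target. In discrete time, this requirement is the *detailed balance* (DB) constraint of generative flow networks (Lahlou et al., 2023). In continuous time, it is expressed by *Nelson's identity* (Nelson, 1967; Anderson, 1982) and the *Fokker–Planck equation* (FPE).

The main theorem of Berner et al. (2026, Prop. 3.4) connects the two descriptions. For a step of length $h$, the DB discrepancy vanishes to order $\sqrt h$ exactly when Nelson's identity holds. If its mean also vanishes to order $h$, the FPE follows.

Their proof expands the log-density, the reverse drift and the diffusion rate in powers of $\sqrt h$. It collects the terms that are linear and quadratic in the noise and averages them with Hutchinson's formula. A further expansion treats Brownian bridges. The other analyses of this log-ratio known to us also rest on Taylor expansions (see Appendix A).

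These expansions can be avoided. The reverse policy estimates the previous state from a Gaussian observation of it, and its log-likelihood is, up to constants, the squared error. Stein (1981) computed the mean of such an error by one integration by parts. What remains of the discrepancy is the increment of a function along a Brownian motion with constant drift. Our contributions are as follows.

1. We prove the **DB–FPE theorem and its Brownian bridge variant** by a single short computation, with no second-order expansion of the discrepancy (Props. 3.2 and 3.3, via Lemma B.1).
2. We prove the **time-reversal conclusion with no added hypotheses**. The FPE conclusion at a single point involves two provisos that are tacit in the original proof. We show that they are necessary and sufficient, and that each can fail (§B.4).
3. We prove the **convergence of global objectives** (Berner et al., 2026, Props. 3.2 and 3.3) without a convergence theorem for the Euler–Maruyama scheme (Prop. 3.1). This part is independent of the others.

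## 2 Measure transport in discrete and continuous time

Throughout, $\widehat p\colon\mathbb R^d\times[0,1]\to(0,\infty)$ is a density estimate equal to $p_{\rm prior}$ at time $0$ and to $p_{\rm target}$ at time $1$. It need not be normalized in between. We write $\ell=\log\widehat p$. Regularity assumptions are listed in §B.1.

### 2.1 Discrete-time setting: Balance objectives

Let $\overrightarrow\pi$ and $\overleftarrow\pi$ be forward and reverse policies between times $t$ and $t+h$. The *DB discrepancy* of a transition $x\to y$ is

$$
\delta(x,y)=\log\frac{\widehat p(x,t)\,\overrightarrow\pi(y\mid x)}{\widehat p(y,t+h)\,\overleftarrow\pi(x\mid y)}. \tag{1}
$$

Global objectives use the log-ratio of two distributions over whole trajectories. Under a reference distribution, its second moment about a constant is the *trajectory balance* (TB) divergence, and its variance is the *log-variance* (LV) divergence.

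### 2.2 Continuous-time setting: SDEs and their residuals

Let $\mathbb P$ and $\mathbb Q$ be the laws of the forward and reverse stochastic differential equations (SDEs)

$$
\begin{aligned}
\mathrm dX_t&=\overrightarrow\mu(X_t,t)\,\mathrm dt+\sigma(t)\,\mathrm dW_t, & X_0&\sim p_{\rm prior},\\
\mathrm dX_t&=\overleftarrow\mu(X_t,t)\,\mathrm dt+\sigma(t)\,\mathrm d\overleftarrow W_t, & X_1&\sim p_{\rm target}.
\end{aligned}
$$

Nelson's identity, the forward FPE and the reverse FPE assert, respectively, the vanishing of

$$
\nu=\frac{\overrightarrow\mu-\overleftarrow\mu}{\sigma}-\sigma\nabla\ell,\qquad
\overrightarrow R=\partial_t\widehat p+\nabla\cdot(\widehat p\,\overrightarrow\mu)-\frac{\sigma^2}2\Delta\widehat p,\qquad
\overleftarrow R=\partial_t\widehat p+\nabla\cdot(\widehat p\,\overleftarrow\mu)+\frac{\sigma^2}2\Delta\widehat p.
$$

Subtracting the last two gives

$$
\overrightarrow R-\overleftarrow R=\sigma\,\nabla\cdot(\widehat p\,\nu). \tag{2}
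$$

Expanding $|\nu|^2$ and using $\Delta\widehat p/\widehat p=\Delta\ell+|\nabla\ell|^2$ gives

$$
m:=\frac{|\nu|^2}2-\frac{\overleftarrow R}{\widehat p}
=\frac{|\overrightarrow\mu-\overleftarrow\mu|^2}{2\sigma^2}-\nabla\cdot\overleftarrow\mu-\Big(\partial_t+\overrightarrow\mu\cdot\nabla+\frac{\sigma^2}2\Delta\Big)\ell. \tag{3}
$$

### 2.3 From SDEs to Gaussian policies

The Euler–Maruyama policies of the two SDEs are

$$
\begin{aligned}
\overrightarrow\pi(y\mid x)&=\mathcal N\big(y;\ x+h\overrightarrow\mu(x,t),\ \sigma(t)^2hI\big),\\
\overleftarrow\pi(x\mid y)&=\mathcal N\big(x;\ y-h\overleftarrow\mu(y,t+h),\ \rho^{-1}\sigma(t)^2hI\big),
\end{aligned}\tag{4}
$$

where $\rho=\sigma(t)^2/\sigma(t+h)^2$. We will use only that $\rho$ is independent of $x,y$ and equals $1+O(h)$.

## 3 Asymptotic equivalences

The results of this section are proved in §B.2.

**Global objectives: Moments of the log-ratio converge.** As in Berner et al., this result concerns three forward SDEs. A hat denotes the law of the Euler–Maruyama chain on a time grid.

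**Proposition 3.1 (Convergence of global objectives).** *For $i=0,1,2$, let $\mathbb P^i$ be the law of a forward SDE with rate $\sigma$, bounded drift $\mu^i$ and positive initial density $q^i$. Let $F$ be continuous with $|F(u)|\le C(1+|u|^k)$. If $q^1\ne q^2$, assume that $\log(q^1/q^2)$ has a finite $k$-th moment under $q^0$, so that the expectations exist. As the mesh tends to zero,*

$$
\mathbb E_{\widehat{\mathbb P}^0}\,F\Big(\log\frac{\mathrm d\widehat{\mathbb P}^1}{\mathrm d\widehat{\mathbb P}^2}\Big)\longrightarrow
\mathbb E_{\mathbb P^0}\,F\Big(\log\frac{\mathrm d\mathbb P^1}{\mathrm d\mathbb P^2}\Big).
$$

The choices $F(u)=(u-c)^2$ and $F(u)=u$ give convergence of the TB and LV divergences.

**Local objectives: Detailed balance yields the Fokker–Planck equation.** Fix $(x,t)$ with $0\le t<1$. For $z\sim\mathcal N(0,I)$, put

$$
Y_h=x+h\overrightarrow\mu(x,t)+\sigma(t)\sqrt h\,z,\qquad \delta_h=\delta(x,Y_h).
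$$

The two asymptotic DB conditions at $(x,t)$ are

$$
\lim_{h\downarrow0}h^{-1/2}\delta_h=0\quad\text{for almost every }z, \tag{DB1}
$$

$$
\lim_{h\downarrow0}h^{-1}\,\mathbb E\,\delta_h=0. \tag{DB2}
$$

Condition (DB2) presupposes that $\delta_h$ is integrable for small $h$. We denote the contribution of long jumps by

$$
T_h=\mathbb E\big[\ell(Y_h,t+h)\,\mathbf 1\{|Y_h-x|>1\}\big].
$$

**Proposition 3.2 (DB, Nelson's identity and the FPE).**

*(a) Nelson's identity holds at $(x,t)$ if and only if (DB1) holds there.*

*(b) Suppose (DB1) and (DB2) hold at $(x,t)$. The reverse FPE holds there if and only if $T_h=o(h)$, which is automatic when $|\ell(y,s)|\le Ce^{C|y|^2}$. In that case, the forward FPE holds there if and only if $\nabla\cdot\nu(x,t)=0$, which is automatic when (DB1) holds near $x$ at time $t$.*

*(c) If (DB1) and (DB2) hold on an open set $U\subseteq\mathbb R^d\times(0,1)$, then both FPEs hold on $U$, with no growth condition on $\ell$. If $U=\mathbb R^d\times(0,1)$, then $\mathbb P=\mathbb Q$, and its marginal at each time $t$ has density $\widehat p(\cdot,t)$.*

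Berner et al. state the single-point FPE conclusion without the provisos in (b). Their proof needs the first to average a Taylor remainder, and the second to substitute Nelson's identity under a divergence. Without them the single-point statement is false (§B.4).

The reason the proof is short is the exact formula

$$
\mathbb E\log\frac{\overrightarrow\pi(Y_h\mid x)}{\overleftarrow\pi(x\mid Y_h)}
=\rho h\,\mathbb E\Big[\frac{|w|^2}2-(\nabla\cdot\overleftarrow\mu)(Y_h,t+h)\Big]+\frac d2(\rho-1-\log\rho), \tag{5}
$$

where $w=\big(\overrightarrow\mu(x,t)-\overleftarrow\mu(Y_h,t+h)\big)/\sigma(t)$. The first term already carries the factor $h$, so its limit after division by $h$ follows by continuity. The mismatch of variances costs only $O(h^2)$.

**Policies given by exact reversal.** Since the value of $\rho$ plays no role, Prop. 3.5 of Berner et al. needs no further analysis.

**Proposition 3.3 (Brownian bridges).** *Let $\sigma$ be constant and $p_{\rm prior}=\mathcal N(0,\sigma_0I)$. Proposition 3.2 remains true when $\overleftarrow\pi$ is the exact reversal of the discretized process $\mathrm dX_t=\sigma\,\mathrm dW_t$, with $\overleftarrow\mu(y,t)=\sigma^2y/(\sigma_0+\sigma^2t)$.*

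## 4 Conclusion

The passage from detailed balance to the Fokker–Planck equation takes one Gaussian integration by parts and the generator of a Brownian motion with constant drift. The argument uses the additivity of the noise, which makes $\rho$ nonrandom. State-dependent noise would require further work.

## A Additional related work

**Expansions of the Gaussian log-ratio.** Huang et al. (2021) use Taylor's theorem to pass from a discrete-time to a continuous-time evidence lower bound, assuming four bounded derivatives. Their formula for the variational gap is closely related to (3). Zhang et al. (2022) identify the order-$\sqrt h$ DB condition with score matching, which anticipates Prop. 3.2(a). OuYang et al. (2026) and Chen et al. (2026, Lemma B.1) analyze one-step log-ratios of the form (1) by Taylor expansion.

**Gaussian integration by parts.** Formula (5) is Stein's unbiased risk estimate (Stein, 1981), applied to the reverse policy. Similar integrations by parts connect the explicit, implicit and denoising forms of score matching (Hyvärinen, 2005; Vincent, 2011). We claim only its use to replace the expansion in the DB–FPE theorem.

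**Path measures.** The last step in the proof of Prop. 3.2(c) is a known argument, included for completeness. It combines Itô's formula with the forward–backward Radon–Nikodym derivative of Vargas et al. (2024) and Richter and Berner (2024), computed against the reversible reference measure discussed by Léonard (2014). He et al. (2026, §H.5) relate the same derivative to the FPE residual in continuous time. Comparing an SDE with its Euler scheme under a driftless measure, as we do for Prop. 3.1, is also a familiar device (e.g., Mackevičius, 2003).

## B Theory details

### B.1 Assumptions and standard facts

We assume the following, all of which is implied by the hypotheses of Berner et al.

- The rate $\sigma$ is positive and $C^1$ on $[0,1]$.
- Every drift is $C^1$ on $\mathbb R^d\times[0,1]$ and Lipschitz in space, uniformly in time.
- The functions $\ell$, $\partial_t\ell$, $\nabla\ell$ and $\nabla^2\ell$ are continuous on $\mathbb R^d\times[0,1]$.

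Parts (a) and (b) of Prop. 3.2 use only Itô's formula and the first fact below.

**Stein's identity.** If $w\colon\mathbb R^d\to\mathbb R^d$ is $C^1$ with bounded derivative, then $\mathbb E[z\cdot w(z)]=\mathbb E[\nabla\cdot w(z)]$. This is integration by parts, since the standard Gaussian density satisfies $\nabla\varphi=-z\varphi$.

**Girsanov's theorem** (Karatzas and Shreve, 1991, Theorem 3.5.1 and Corollary 3.5.16). Fix a starting point and a drift $\mu$ as above. The law of the forward SDE on $[0,s]$ has density

$$
\exp\Big(\int_0^s\frac{\mu}{\sigma^2}\cdot\mathrm dX-\int_0^s\frac{|\mu|^2}{2\sigma^2}\,\mathrm dt\Big) \tag{6}
$$

with respect to the driftless law. Reversing time gives the same formula for a reverse SDE with a fixed endpoint, with the stochastic integral defined by right-endpoint sums. By the quadratic variation of $X$, that integral equals the Itô integral plus $\int_0^s\nabla\cdot\mu\,\mathrm dt$ (the conversion formula in Vargas et al., 2024).

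### B.2 Proofs of the propositions

**Proof of Proposition 3.1.** Condition on $X_0=x$, and put $a=\log(q^1/q^2)(x)$. Let $\tau(s)$ be the last grid point not exceeding $s$. Define the driftless process and the driftless Euler chain by

$$
Z_s=x+\int_0^s\sigma(r)\,\mathrm dW_r,\qquad \widehat Z_s=x+\int_0^{\tau(s)}\sigma(\tau(r))\,\mathrm dW_r,
$$

and set

$$
u^i_s=\frac{\mu^i(Z_s,s)}{\sigma(s)},\qquad \widehat u^i_s=\frac{\mu^i(\widehat Z_s,\tau(s))}{\sigma(\tau(s))},\qquad L(u)=\int_0^1u\cdot\mathrm dW-\frac12\int_0^1|u|^2\,\mathrm ds.
$$

By (6), the continuous-time expectation is

$$
\mathbb E\big[e^{L(u^0)}F\big(a+L(u^1)-L(u^2)\big)\big].
$$

Dividing Gaussian transition densities shows that the discrete-time expectation is the same expression with $\widehat u^i$ in place of $u^i$.

For each $s$, $\widehat Z_s\to Z_s$ in $L^2$. Bounded convergence and Itô's isometry then give $L(\widehat u^i)\to L(u^i)$ in probability. If $K$ bounds $|\widehat u^i|$, then $\mathbb E e^{\lambda L(\widehat u^i)}\le e^{|\lambda^2-\lambda|K^2/2}$ for all real $\lambda$. The discrete integrands therefore have $L^2$ norm at most $C'(1+|a|^k)$, uniformly over grids. They are uniformly integrable, so their expectations converge. The same bound lets us integrate over $x\sim q^0$ by dominated convergence. ∎

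**Proof of Proposition 3.2.** We use Lemma B.1 below.

*(a)* The limit in (DB1) is $\nu(x,t)\cdot z$. It vanishes for almost every $z$ exactly when $\nu(x,t)=0$.

*(b)* Since $\nu(x,t)=0$, Lemma B.1, (DB2), (3) and (2) give

$$
\overleftarrow R=-\widehat p\,\lim_{h\downarrow0}\frac{T_h}{h},\qquad \overrightarrow R=\overleftarrow R+\sigma\widehat p\,\nabla\cdot\nu\qquad\text{at }(x,t).
$$

This proves both equivalences. If (DB1) holds near $x$, then $\nu(\cdot,t)$ vanishes near $x$ by (a), and so does its divergence.

For the growth condition, define

$$
S_k=\Big\{s\in[0,1]:\int|\ell(y,s)|\,e^{-k|y|^2}\,\mathrm dy\le k\Big\},\qquad k\in\mathbb N.
$$

If one $S_k$ contains $t+h$ for all small $h>0$, then for some $c>0$,

$$
|T_h|\le k\sup_{|y-x|>1}e^{k|y|^2}\,\overrightarrow\pi(y\mid x)=O(e^{-c/h}). \tag{7}
$$

When $|\ell(y,s)|\le Ce^{C|y|^2}$, we have $S_k=[0,1]$ for large $k$, so (7) applies.

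*(c)* Let $(x,t)\in U$. By (DB2) and Lemma B.1, $\ell(\cdot,s)$ is integrable against a Gaussian for every $s$ in some interval $(t,t+\eta)$. The sets $S_k$ thus cover this interval, and they are closed by Fatou's lemma. By Baire's theorem, there are times $s$ arbitrarily close to $t$ that lie in the interior of some $S_k$. At such times, (7) and (b) give $\overleftarrow R(x,s)=0$. By continuity, $\overleftarrow R(x,t)=0$. Since $\nu=0$ on $U$, (2) gives $\overrightarrow R(x,t)=0$ as well.

Now let $U=\mathbb R^d\times(0,1)$, so that $\nu$ and $m$ vanish identically. Fix $s\in(0,1]$, and let $\mathbb Q^s$ be the path measure on $[0,s]$ of the reverse SDE started from $\widehat p(y,s)\,\mathrm dy$ at time $s$. Because Gaussian kernels are symmetric, the driftless forward and reverse SDEs started from Lebesgue measure have the same path measure. Apply (6) against this measure in both directions, and then apply Itô's formula to $\ell$:

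$$
\begin{aligned}
\log\frac{\mathrm d\mathbb P|_{[0,s]}}{\mathrm d\mathbb Q^s}
&=\ell(X_0,0)-\ell(X_s,s)+\int_0^s\frac{\overrightarrow\mu-\overleftarrow\mu}{\sigma^2}\cdot(\mathrm dX-\overrightarrow\mu\,\mathrm dt)
+\int_0^s\Big(\frac{|\overrightarrow\mu-\overleftarrow\mu|^2}{2\sigma^2}-\nabla\cdot\overleftarrow\mu\Big)\mathrm dt\\
&=\int_0^s\frac{\nu}{\sigma}\cdot(\mathrm dX-\overrightarrow\mu\,\mathrm dt)+\int_0^sm\,\mathrm dt=0.
\end{aligned}
$$

Hence $\mathbb P|_{[0,s]}=\mathbb Q^s$, so $X_s$ has density $\widehat p(\cdot,s)$ under $\mathbb P$. Taking $s=1$ gives $\mathbb P=\mathbb Q$. ∎

**Proof of Proposition 3.3.** Put $v(t)=\sigma_0+\sigma^2t$ and $\rho=v(t+h)/v(t)=1+O(h)$. Gaussian conditioning gives $\overleftarrow\pi(x\mid y)=\mathcal N(x;\,y/\rho,\,\rho^{-1}\sigma^2hI)$. Since $y/\rho=y-h\overleftarrow\mu(y,t+h)$, this policy has the form (4), and the preceding proof applies. ∎

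The Dirac prior $\sigma_0=0$ lies outside the standing assumptions but is handled in the same way. The local statements hold for $t>0$. For the last statement, apply the path measure argument on $[r,1]$ and let $r\downarrow0$.

### B.3 The one-step lemma

**Lemma B.1 (Leading term and mean of the discrepancy).** *For the policies (4) with $\rho=1+O(h)$, we have $h^{-1/2}\delta_h\to\nu(x,t)\cdot z$ for every $z$. Moreover, $\delta_h$ is integrable exactly when $\ell(Y_h,t+h)$ is, and then*

$$
\mathbb E\,\delta_h=h\,m(x,t)-T_h+o(h).
$$

**Proof.** Write $\sigma=\sigma(t)$, and let $w$ be as in (5). Then $Y_h-h\overleftarrow\mu(Y_h,t+h)-x=\sigma\sqrt h\,(z+\sqrt h\,w)$. Substituting (4) into (1) gives the identity

$$
\delta_h=\big[\ell(x,t)-\ell(Y_h,t+h)\big]+\rho\Big[\sqrt h\,z\cdot w+\frac h2|w|^2\Big]+\frac12\big[(\rho-1)|z|^2-d\log\rho\big]. \tag{8}
$$

After division by $\sqrt h$, the three terms tend to $-\sigma z\cdot\nabla\ell$, to $z\cdot(\overrightarrow\mu-\overleftarrow\mu)/\sigma$ and to $0$, all evaluated at $(x,t)$. This proves the first claim. Since $|w|\le C(1+|z|)$ uniformly in $h$, the last two terms are always integrable.

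*The policies.* We have $\nabla_z\cdot w=-\sqrt h\,(\nabla\cdot\overleftarrow\mu)(Y_h,t+h)$. By Stein's identity, the mean of the last two terms of (8) is the right side of (5). The divergence is bounded and $\rho-1-\log\rho=O(h^2)$. By dominated convergence, this mean is

$$
h\Big(\frac{|\overrightarrow\mu-\overleftarrow\mu|^2}{2\sigma^2}-\nabla\cdot\overleftarrow\mu\Big)(x,t)+o(h).
$$

*The density.* The variable $Y_h$ is distributed as a Brownian motion with constant drift at time $h$, with space-time generator $\mathcal L=\partial_t+\overrightarrow\mu(x,t)\cdot\nabla+\frac{\sigma^2}2\Delta$. Let $g=\chi\ell$, where $\chi\in C_c^\infty(\mathbb R^d)$ equals $1$ on the unit ball about $x$. As $\mathcal Lg$ is bounded and continuous, Itô's formula gives

$$
\mathbb E\,g(Y_h,t+h)-\ell(x,t)=\int_0^h\mathbb E\,(\mathcal Lg)(Y_r,t+r)\,\mathrm dr=h\,(\mathcal L\ell)(x,t)+o(h).
$$

Replacing $g$ by $\ell$ on the left adds $T_h+o(h)$, since $g$ is bounded and $\Pr(|Y_h-x|>1)=o(h)$. Subtracting the result from the mean of the policy terms and using (3) completes the proof. ∎

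### B.4 The single-point provisos cannot be dropped

In both examples, $d=1$, $\sigma=1$, and $\varphi$ is the standard Gaussian density. All data are smooth, the drifts are Lipschitz, and $\widehat p$ is normalized at every time. Neither example is used in the proofs.

**The forward FPE.** Take $\widehat p(\cdot,t)=\varphi$, $\overrightarrow\mu=0$ and $\overleftarrow\mu(y,t)=y/2$. At $x=0$, (8) gives $\delta_h=h^2z^2/8$, so both DB conditions hold. However, $\overrightarrow R(0,t)=\varphi(0)/2\ne0$.

**Long jumps.** Take $\overrightarrow\mu(y,t)=\overleftarrow\mu(y,t)=y$, and let $\beta$ be a smooth probability density supported in $[0,1]$. Set $\widehat p(\cdot,t)=\varphi$ for $t\le\frac12$. For $0<h\le\frac12$, set

$$
\widehat p\big(y,\tfrac12+h\big)=\varphi(y)\,e^{-A(h)\beta(y-1/h)}+B(h)\,\beta(-y-1/h).
$$

Here $A(h)$ is defined by $A(h)\,\mathbb E\,\beta(\sqrt h\,z-1/h)=h/2$, and $B(h)\in(0,1)$ restores total mass one. Both bumps leave every compact set as $h\downarrow0$, so $\widehat p$ is smooth.

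At $(0,\frac12)$, we have $\nu=0$ and $m=-\frac12$. The first bump contributes $-h/2$ to $T_h$, and everything else contributes $o(h)$. By Lemma B.1, both DB conditions hold. Yet $\overleftarrow R=\varphi(0)/2$ and $\overrightarrow R=3\varphi(0)/2$ at this point, so neither FPE holds there.
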